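\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Tail Index versus Extremal Index of PageRank\\ in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time that a PageRank random walk needs to reach a highly ranked node is governed by the tail index $\alpha>1$ of PageRank and by the extremal index $\theta$ of the visited ranks. We ask which pairs $(\alpha,\theta)$ can occur. Our networks are arbitrary unimodular directed graphs without dangling nodes, with damping factor $c$ and uniform teleportation. If out-degrees are at most $d$, the possible values of $\theta$ form exactly the interval $[1-c,\,1-c^{\alpha}d^{1-\alpha}]$. If in-degrees are at most $\Delta$, they form exactly the possibly empty interval $[1-c,\,1-(c\Delta)^{1-\alpha}]$. Under both restrictions we find an explicit upper bound. It is the exact right end if $\alpha\ge2$, if $d=1$, if $c\le1-\alpha/4$, or if $\Delta$ is large enough. In the remaining cases the right end is bounded from both sides. We also prove that, for a given limit law of the out-degrees of top nodes, the branching tree of the configuration model with independent in- and out-degrees has the largest extremal index. A network reaches this value if and only if its PageRank recursion is asymptotically max-linear along the links leaving top nodes.
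\end{abstract}

\section{Introduction}
A random walk is a cheap way to discover influential nodes of a large network. Its efficiency depends on how much stationary mass these nodes carry and on how strongly the visits to them are clustered. The first feature is measured by the tail index of PageRank and the second by the extremal index.

Scaled to have mean one, PageRank solves
\begin{equation}\label{PR}
R_v=\sum_{u\to v}\frac{cR_u}{D_u}+Q_v .
\end{equation}
The sum runs over the links into $v$, $D_u$ is the out-degree of $u$, $c\in(0,1)$ is the damping factor, and $Q_v$ is the user preference. Uniform teleportation means $Q_v\equiv1-c$. The Max-linear model \cite{GK,M17} keeps only the largest term:
\begin{equation}\label{MLM}
R^*_v=\bigvee_{u\to v}\frac{cR^*_u}{D_u}\vee Q_v .
\end{equation}

Markovich \cite{M17} proposed the extremal index of PageRank as a tool to describe the first hitting time of an influential node, and compared (\ref{PR}) with (\ref{MLM}). In that paper and its sequels \cite{MR,M21,M22}, ranks are modelled as row sums or row maxima of an array. The tail and extremal indices of the columns are inputs of the model.

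On a graph the two indices cannot be prescribed separately, since the same links create the ranks and steer the walk. This suggests a question which, to our knowledge, has not been considered: \emph{which pairs of tail and extremal indices can PageRank have on a network?}

We assume no independence between degrees or between the ranks of followers. A bound on the out-degrees limits how fast the rank can fall along the walk. A bound on the in-degrees limits how fast it can typically rise. Each bound forces clusters, and for each we find the exact set of possible pairs. Under both bounds we find the exact set for every $\alpha\ge2$, and for $1<\alpha<2$ under the conditions of Theorem \ref{T5}. The Max-linear model appears as the case of equality in the out-degree bound.

Section \ref{S2} recalls earlier results and fixes the setting. Section \ref{S3} gives the out-degree bound and its case of equality (Theorem \ref{T3}). Section \ref{S4} describes the attainable pairs (Theorems \ref{T4} and \ref{T5}). Section \ref{S5} applies the results to branching trees and hitting times.

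\section{Related Work}\label{S2}
\begin{definition}[\cite{LLR}]
A stationary sequence $\{Y_t\}$ has extremal index $\theta$ if for every $\tau>0$ there are levels $u_n$ with
\[
nP\{Y_0>u_n\}\to\tau,\qquad P\{\max(Y_1,\dots,Y_n)\le u_n\}\to e^{-\theta\tau}.
\]
\end{definition}
The following two results are the closest to ours. They serve for comparison and are not used in the proofs.
\begin{theorem}[\cite{AMS}, Proposition 2]\label{T1}
The extremal index of the node degrees sampled by a PageRank walk is at least $1-c$, whatever the degree correlations are.
\end{theorem}
\begin{theorem}[\cite{LSV}, Theorem 3]\label{T2}
Let $R=^d(c/d)\sum_{j=1}^NR_j+1-c$, where the $R_j$ are independent copies of $R$, independent of $N$. Let $N$ be mixed Poisson with mean $d$ and a regularly varying tail of non-integer index $\alpha>1$. Then
\[
P\{R>x\}\sim\frac{(c/d)^{\alpha}}{1-c^{\alpha}d^{1-\alpha}}\,P\{N>x\},\qquad x\to\infty.
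\]
\end{theorem}
More general branching recursions are treated in \cite{JO,VL}, and their relation to the directed configuration model in \cite{CLO}. The orders of magnitude of the largest ranks in that model are found in \cite{CCPQ}. Under preferential attachment PageRank has a heavier tail than the in-degree \cite{BO}, so its tail index need not be inherited from the degrees. The study of PageRank on general local limits goes back to \cite{GHL}.

By a \emph{network} we mean a locally finite random directed graph $G$ with a root $o$, out-degrees $D_v\ge1$ and marks $Q_v\ge0$, $EQ_o=1-c$, which is unimodular \cite{AL}. This means that the mass transport principle
\begin{equation}\label{MT}
E\sum_vf(G,o,v)=E\sum_vf(G,v,o)
\end{equation}
holds for all nonnegative isomorphism-invariant $f$. Links are counted with multiplicity. Finite graphs with a uniform root are unimodular, and so are their local limits when links are explored in both directions. PageRank is the minimal nonnegative solution of (\ref{PR}), namely
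\[
R_v=\sum_{k\ge0}c^k\sum_uQ_u\mathsf P^k(u,v),
\]
where $\mathsf P$ is the kernel of a step along a uniform out-link. We write $R=R_o$. By (\ref{MT}), $ER=1$.

The \emph{PageRank walk} is a concatenation of independent tours. A tour starts at the root of a copy of the network drawn from the law $Q_o\,dP/(1-c)$. At each step the walk follows a uniform out-link with probability $c$, and otherwise starts a new tour. On a fixed finite graph this is the usual walk with teleportations.

We take the stationary version of the walk. Let $Y_t$ and $D(t)$ be the rank and the out-degree of the node visited at time $t$. Let $L_t$ be the event that the step from $t$ to $t+1$ follows a link. A tour has mean length $1/(1-c)$. Hence the cycle formula and (\ref{MT}) show that the network seen from the current node has the law $R\,dP$, and that
\begin{equation}\label{edge}
H(x):=P\{Y_0>x\}=E[R;R>x],\qquad
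E[f(Y_0,Y_1);L_0]=E\sum_{u\to o}\frac{cR_u}{D_u}f(R_u,R).
\end{equation}
We say that PageRank has \emph{tail index} $\alpha$ if $P\{R>x\}$ is regularly varying with index $-\alpha$. Throughout,
\[
\alpha>1,\qquad\gamma=\alpha-1 .
\]
By Karamata's theorem \cite{BGT}, $H(x)\sim(\alpha/\gamma)xP\{R>x\}$, so $H$ is regularly varying with index $-\gamma$. The \emph{extremal index of the network} is that of $\{Y_t\}$.

\section{An Upper Counterpart of Theorem \ref{T1}}\label{S3}
For $H(x)>0$ put
\[
\theta(x)=P\{\text{no later rank in the current tour exceeds }x\mid Y_0>x\}.
\]
Let $T_x$ be the first time $t\ge0$ at which the rank exceeds $x$, for a walk that starts a tour at time $0$. The next lemma is the standard regenerative description of the extremal index \cite{Roo}. Its lower bound uses the argument of Theorem \ref{T1}.

\begin{lemma}\label{L1}
On every network, $\theta(x)\ge1-c$ and
\begin{equation}\label{hit}
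ET_x=\frac1{\theta(x)H(x)}-\frac1{1-c}.
\end{equation}
If PageRank has tail index $\alpha$, then the network has extremal index $\theta$ if and only if $\theta(x)\to\theta$ as $x\to\infty$.
\end{lemma}
\begin{proof}
The current tour ends at once with probability $1-c$, which gives the lower bound. Let $\pi(x)$ be the probability that a tour exceeds $x$. Such a tour has exactly one last exceedance, so
\[
\theta(x)H(x)=(1-c)\pi(x).
\]
By Wald's identity, the tours up to and including the first successful one have mean total length $1/((1-c)\pi(x))$. The part that begins at $T_x$ has mean length $1/(1-c)$. This proves (\ref{hit}).

The number of tours that meet $\{1,\dots,n\}$ is $(1-c)n(1+o_P(1))$, and the tour in progress at time $1$ has a finite maximum. Levels with $nH(u_n)\to\tau$ exist by regular variation. For such levels $n\pi(u_n)$ is bounded, and therefore
\[
P\{\max(Y_1,\dots,Y_n)\le u_n\}=(1-\pi(u_n))^{(1-c)n}+o(1)=e^{-\tau\theta(u_n)}+o(1).
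\]
Finally, $\theta(u_n)\to\theta$ implies $\theta(x)\to\theta$, because $\pi$ and $H$ are monotone and $H(u_{n+1})/H(u_n)\to1$.
\end{proof}

Let $V_t=cY_t/D(t)$ be the rank passed along each out-link of the current node. By (\ref{PR}), $Y_{t+1}\ge V_t$ on $L_t$. If all out-degrees are at most $d$, it follows that
\begin{equation}\label{finite}
\theta(x)\le1-c\,\frac{H(dx/c)}{H(x)} .
\end{equation}
The next theorem refines this bound and identifies the case of equality. The user preference is arbitrary here.

\begin{theorem}\label{T3}
Let PageRank have tail index $\alpha$. Assume that, given $Y_0>x$, the out-degree $D(0)$ converges in distribution as $x\to\infty$ to a finite random variable $D_*$. Then
\begin{equation}\label{up}
\limsup_{x\to\infty}\theta(x)\le1-c^{\alpha}ED_*^{1-\alpha}.
\end{equation}
The extremal index exists and equals the right-hand side if and only if
\begin{equation}\label{ML}
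\lim_{x\to\infty}P\{L_0,\ Y_1>(1+\varepsilon)V_0\mid Y_0>x\}=0\quad\text{for every }\varepsilon>0.
\end{equation}
\end{theorem}
Condition (\ref{ML}) says that, at the end of a typical link leaving a top node, the term of that link makes up the whole sum (\ref{PR}). There the sum may be replaced by the maximum, as in (\ref{MLM}).

\begin{proof}
First we note that
\begin{equation}\label{V}
\frac{P\{V_0>x\}}{H(x)}=\sum_{k\ge1}P\{D(0)=k\mid Y_0>kx/c\}\frac{H(kx/c)}{H(x)}\to c^{\gamma}ED_*^{-\gamma}.
\end{equation}
Indeed, each term converges, and the terms with $k>A$ add up to at most $H(Ax/c)/H(x)\to(c/A)^\gamma$. If $V_0>x$, then the tour has a later exceedance exactly when $L_0$ occurs. Thus
\[
1-\theta(x)=c\,\frac{P\{V_0>x\}}{H(x)}+e(x),
\]
where $e(x)$ is the probability, given $Y_0>x$, that $V_0\le x$ and the tour has a later exceedance. This proves (\ref{up}). It remains to show that $e(x)\to0$ is equivalent to (\ref{ML}). We may assume $c(1+\varepsilon)<1$.

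Let $e(x)\to0$. Fix $A>1$ and consider the event
\[
L_0\cap\{x<Y_0\le Ax,\ D(0)\le A,\ Y_1>(1+\varepsilon)V_0\}.
\]
On this event one of the levels $x_j=(1+\varepsilon)^jcx/A$ satisfies
\[
V_0\le x_j<(1+\varepsilon)V_0<\min(Y_0,Y_1).
\]
The index $j$ ranges over a finite set that does not depend on $x$. So the event has probability at most $\sum_je(x_j)H(x_j)=o(H(x))$. The restrictions $Y_0\le Ax$ and $D(0)\le A$ remove conditional probability at most $A^{-\gamma}+P\{D_*>A\}+o(1)$. Letting $A\to\infty$ gives (\ref{ML}).

Conversely, let (\ref{ML}) hold. For every fixed $t$,
\begin{equation}\label{tight}
\lim_{\eta\downarrow0}\limsup_{x\to\infty}P\{L_0,\dots,L_{t-1},\ Y_t\le\eta x\mid Y_0>x\}=0 .
\end{equation}
This follows by induction. On $L_t$, the inequality $Y_{t+1}\le c\eta x/A$ requires either $Y_t\le\eta x$, or both $Y_t>\eta x$ and $D(t)>A$. By stationarity the second event has conditional probability at most $\eta^{-\gamma}P\{D_*>A\}+o(1)$, which is small for large $A$.

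Stationarity and (\ref{ML}) also give
\[
P\{L_t,\ Y_t>\eta x,\ Y_{t+1}>(1+\varepsilon)V_t\}=o(H(x))
\]
for every $\eta>0$. Fix $n$. By this and (\ref{tight}), with conditional probability tending to one, each of the next $n$ steps that stays in the current tour satisfies $Y_{t+1}\le(1+\varepsilon)V_t<Y_t$. An exceedance within these steps then forces $V_0>x/(1+\varepsilon)$. The tour survives $n$ steps with probability $c^n$. By (\ref{V}),
\[
\limsup_{x\to\infty}e(x)\le c^n+\lim_{x\to\infty}\frac{P\{x/(1+\varepsilon)<V_0\le x\}}{H(x)}\le c^n+(1+\varepsilon)^\gamma-1.
\]
We let $n\to\infty$ and $\varepsilon\to0$.
\end{proof}

\section{Extremal Index of PageRank under Degree Bounds}\label{S4}
In this section $Q_v\equiv1-c$. Let $d\in\{1,2,\dots,\infty\}$ and $\Delta\in\{2,3,\dots,\infty\}$, where $\infty$ means no bound. Consider all networks with out-degrees at most $d$, in-degrees at most $\Delta$ and tail index $\alpha$ whose extremal index exists. Let $\Theta$ be the set of their extremal indices. The two bounds enter through
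\[
\rho=c^{\alpha}d^{-\gamma},\qquad\sigma=(c\Delta)^{-\gamma}.
\]
Each of these is zero if the corresponding bound is infinite.

For finite $\Delta$ and $\sigma\le c$ put
\[
K=\Bigl(\frac{\Delta}{\Delta-1}\Bigr)^{\gamma},\qquad U(p)=1-K(1-p)^{\alpha}.
\]
Jensen's inequality, applied to $p$ and $\Delta-1$ copies of $(1-p)/(\Delta-1)$, gives $U(p)\le\Delta^\gamma p^\alpha$, with equality only at $p=1/\Delta$. Hence
\begin{equation}\label{U}
\sigma U(p)\le c^{-\gamma}p^{\alpha}\quad\text{and}\quad\sigma U(p)\le p,\qquad0\le p\le1.
\end{equation}
The second inequality follows from the first if $p\le c$, and from $\sigma\le c$ otherwise. If $d$ is also finite, define
\[
\Phi(p)=\frac{cp^{\alpha}-\rho p}{cp^{\alpha}-\rho\sigma U(p)},\qquad
\vartheta(p)=1-c+(c-\sigma)\Phi(p),\qquad c/d\le p\le1.
\]
By (\ref{U}) the denominator is at least $cp^\alpha(1-d^{-\gamma})$. It is positive also for $d=1$, since then $p\ge c>1/\Delta$. Moreover $0\le\Phi\le1$, $\Phi(c/d)=0$ and $\Phi(1)>0$. We write
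\[
\Phi_*=\max\Phi,\qquad\theta_*=\max\vartheta,\qquad p_0=\max(\rho^{1/\alpha},1/\Delta).
\]

\begin{theorem}\label{T4}
If $\sigma>c$, then $\Theta$ is empty. If $\sigma=c$, then $\Theta=\{1-c\}$. For $\sigma<c$ the following statements hold.
\begin{itemize}
\item[(a)] If $\Delta=\infty$, then $\Theta=[1-c,\,1-\rho]$.
\item[(b)] If $d=\infty$, then $\Theta=[1-c,\,1-\sigma]$.
\item[(c)] If $d$ and $\Delta$ are finite, then
\[
[1-c,\,\vartheta(p)]\subset\Theta\subset[1-c,\,\theta_*]\quad\text{for every }p\in(p_0,1].
\]
In particular, $\Theta=[1-c,\theta_*]$ if $\Phi$ has a maximum point in $(p_0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{L1} gives $\theta\ge1-c$, and (\ref{finite}) gives $\theta\le1-\rho$. Steps 1--3 prove the other necessary conditions and assume $\Delta<\infty$. Steps 4--6 construct the networks.

\emph{Step 1: the case $\sigma>c$.} Here $c^\alpha\Delta^{\alpha-1}<1$, so $c\Delta^{1-1/s}<1$ for some $s>\alpha$. Let $R^{(k)}$ be the iterates of (\ref{PR}) started from zero. By Jensen's inequality and (\ref{MT}),
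\[
E\Bigl(\sum_{u\to o}\frac{R^{(k)}_u}{D_u}\Bigr)^s\le\Delta^{s-1}E\sum_{u\to o}\frac{(R_u^{(k)})^s}{D_u}=\Delta^{s-1}E(R_o^{(k)})^s .
\]
Thus $\|R_o^{(k+1)}\|_s\le1-c+c\Delta^{1-1/s}\|R_o^{(k)}\|_s$. Hence $ER^s<\infty$, which excludes the tail index $\alpha$. From now on $\sigma\le c$.

\emph{Step 2: an inequality at one node.} Let $p_1,\dots,p_\Delta\ge0$ sum to one, and let $1\le D_j\le d$. Put
\[
r_j=\frac{p_jD_j}c,\qquad w_j=\frac{r_j^{\alpha}}{D_j}=\frac{p_j^\alpha D_j^\gamma}{c^\alpha},\qquad
\Gamma=\sum_jp_j\min(1,r_j)^{\gamma}.
\]
With the convention $\Phi_*=1$ for $d=\infty$, we claim that
\begin{equation}\label{node}
\Gamma\ge\sigma\Phi_*+c(1-\Phi_*)\sum_jw_j .
\end{equation}
Note that $p_jr_j^\gamma=cw_j$. Let $I=\{j:r_j>1\}$. If $I$ is empty, then $\Gamma=c\sum_jw_j\ge\sigma$ by Jensen's inequality, and (\ref{node}) follows.

Otherwise put $p=\sum_{j\in I}p_j$, $W=\sum_{j\in I}w_j$ and $W'=\sum_{j\notin I}w_j$. At most $\Delta-1$ indices lie outside $I$, so
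\[
\Gamma=p+cW',\qquad cW'\ge\sigma K(1-p)^\alpha=\sigma-\sigma U(p).
\]
By (\ref{U}) we get $\Gamma\ge\sigma$, which settles $d=\infty$. For finite $d$ we have $p>c/d$ and $W\le p^\alpha/\rho$. Introduce
\begin{equation}\label{g}
g_\phi(p)=p-\frac{c(1-\phi)}\rho p^{\alpha}-\sigma\phi\,U(p)
=\frac{cp^\alpha-\rho\sigma U(p)}{\rho}\,\bigl(\phi-\Phi(p)\bigr).
\end{equation}
The left side of (\ref{node}) minus the right side equals
\[
p+\Phi_*(cW'-\sigma)-c(1-\Phi_*)W\ge g_{\Phi_*}(p)\ge0 .
\]

\emph{Step 3: averaging over top nodes.} We average (\ref{node}) with weights under which $\sum_jw_j$ has mean at least one in the limit. This balance is an analogue of the time-change formula of \cite{BS}.

Let the extremal index be $\theta$. For $s>\gamma$ put $J(X)=E[R^{1+s};R\le X]$. By Karamata's theorem, as $X\to\infty$,
\begin{equation}\label{Kar}
J(X)\sim\frac{\gamma}{s-\gamma}X^sH(X)\to\infty,\qquad
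\int_0^Xsx^{s-1}H(x)\,dx\sim\frac s\gamma J(X).
\end{equation}
For a link $u\to o$ put $p_u=cR_u/(D_uR)$ and $r_u=R_u/R=p_uD_u/c$. We integrate the inequality
\[
(1-\theta(x))H(x)\ge P\{L_0,\ \min(Y_0,Y_1)>x\}
\]
against $sx^{s-1}dx$ over $[0,X]$. By (\ref{edge}) and (\ref{Kar}),
\begin{equation}\label{av}
\Bigl(\frac{s(1-\theta)}\gamma+o(1)\Bigr)J(X)\ge E\Bigl[R^{1+s}\sum_{u\to o}p_u\min(1,r_u)^s;\ R\le X\Bigr].
\end{equation}

The shares $p_u$ sum to $1-(1-c)/R$. Fix $\eta>0$. If $s$ is close enough to $\gamma$ and $R$ exceeds a large constant $x_0$, then
\[
\sum_{u\to o}p_u\min(1,r_u)^s\ge\sigma\Phi_*-\eta+c(1-\Phi_*)\sum_{u\to o}\frac{r_u^{1+s}}{D_u}.
\]
This follows from (\ref{node}) by uniform continuity on a compact set of exponents, shares and out-degrees. Missing links are given share zero. If $d=\infty$, we first replace $r_u$ by $p_u/c$ on the left, which only lowers that side. The region $R\le x_0$ contributes $O(1)$ to the expectations.

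Next, (\ref{MT}) gives $E\sum_{u\to o}R_u^{1+s}\mathbf 1\{R_u\le X\}/D_u=J(X)$. Since $\sum_{u\to o}R_u/D_u\le R/c$, the event $\{R>X\}$ contributes at most $X^sH(X)/c$ to this expectation. Therefore
\[
E\Bigl[R^{1+s}\sum_{u\to o}\frac{r_u^{1+s}}{D_u};\ R\le X\Bigr]\ge J(X)-\frac{X^sH(X)}c .
\]
We divide (\ref{av}) by $J(X)$ and let $X\to\infty$. This yields
\[
\frac{s(1-\theta)}\gamma\ge\sigma\Phi_*-\eta+c(1-\Phi_*)\Bigl(1-\frac{s-\gamma}{c\gamma}\Bigr).
\]
Letting $s\downarrow\gamma$ and then $\eta\downarrow0$, we obtain $\theta\le1-c+(c-\sigma)\Phi_*$. This is the upper bound in (b), in (c) and for $\sigma=c$.

\emph{Step 4: trees of a prescribed rank.} For $z>0$ we build a finite tree $\mathcal T(z)$, with links directed towards its root, whose root has rank $z+O(1)$. All $O(1)$ terms below are uniform in $z$ and in the node.

Let $\Delta<\infty$, $\lambda=c\Delta>1$ and $z_0=(1-c)/(\lambda-1)$. For $z<\lambda z_0$ take a single node. Otherwise write $z=\lambda^n(z_0+(1-c)\omega)$ with $n\ge1$ and $0\le\omega<1$. Take the complete $\Delta$-ary tree of depth $n$ and number its leaves from left to right. Keep the $i$th leaf if and only if $\lfloor i\omega\rfloor>\lfloor(i-1)\omega\rfloor$. A node at depth $n-h$, $h\ge1$, then has $\ell$ retained leaves below it, where $|\ell-\omega\Delta^h|<1$. Its rank is
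\[
(1-c)\bigl(1+\lambda+\dots+\lambda^{h-1}+c^h\ell\bigr)=z\lambda^{h-n}+O(1).
\]
So the nodes at depth $j$ have rank $z\lambda^{-j}+O(1)$, and all $\Delta^j$ of them are present if $z\lambda^{-j}\ge\lambda z_0$. The tree has $O(1+z^{\alpha_0})$ nodes, where $\alpha_0=\log\Delta/\log\lambda$. Since
\begin{equation}\label{sc}
\Delta\lambda^{-\alpha}=\sigma/c,
\end{equation}
we have $\alpha_0<\alpha$ if $\sigma<c$, and $\alpha_0=\alpha$ if $\sigma=c$.

For $\Delta=\infty$, let $\mathcal T(z)$ be a star with $\lfloor z/(c(1-c))\rfloor$ leaves, and put $\alpha_0=1$.

\emph{Step 5: the right ends.} Let $\sigma<c$. A random finite graph $\mathcal G$ with $E|\mathcal G|<\infty$ defines a network by
\[
EF(G,o)=\frac{E\sum_{v\in\mathcal G}F(\mathcal G,v)}{E|\mathcal G|}.
\]
It is the local limit of disjoint unions of independent copies of $\mathcal G$. We take $\mathcal G=\mathcal G(Z)$, where $P\{Z>z\}=z^{-\alpha}$ for $z\ge1$ and $\mathcal G(z)$ is built as follows.

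First let $d,\Delta<\infty$ and $p\in(p_0,1]$. Put
\[
b=\frac c{dp},\qquad k=\frac{1-p}{c(\Delta-1)},\qquad m=db^{\alpha}=\frac\rho{p^{\alpha}}.
\]
The condition $p>p_0$ gives $m<1$, $b<1$ and $k<1$. From the root of $\mathcal T(z)$ grow a complete $d$-ary \emph{out-tree}, with links directed away from the root. Stop at the first depth $j\ge1$ with $zb^j\le1$, and link each node of that depth to its own directed $2$-cycle. If $p<1$, let every node at depth $j\ge1$ of the out-tree also receive links from the roots of $\Delta-1$ new copies of $\mathcal T(kzb^j)$. Both degree bounds hold.

The common rank $R_{(j)}$ at depth $j$ of the out-tree satisfies
\[
R_{(j)}=\frac cdR_{(j-1)}+(1-p)zb^j+O(1).
\]
Since $c/d=pb<1$, it follows that $R_{(j)}=zb^j+O(1)$. Choose $\kappa\in[\alpha_0,\alpha)$ with $db^\kappa<1$. Then $|\mathcal G(z)|=O\bigl(\sum_jd^j(zb^j)^\kappa\bigr)=O(z^\kappa)$, so $E|\mathcal G|<\infty$.

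Extending all the trees indefinitely gives a graph that does not depend on $z$. Each of its nodes $v$ has a scale $\beta_v$, equal to $\lambda^{-i}$, $b^j$ or $kb^j\lambda^{-i}$. For a suitable constant $C$, the node $v$ is present in $\mathcal G(z)$ whenever $z\beta_v>C$, and $|R_v-z\beta_v|\le C$ whenever it is present. The nodes of the $2$-cycles have rank at most $C$. Put $S=\sum_v\beta_v^\alpha$, which is finite by the computation below. For large $x$,
\[
S(x+C)^{-\alpha}\le E|\mathcal G|\cdot P\{R>x\}\le S(x-C)^{-\alpha}.
\]
Thus PageRank has tail index $\alpha$. For each fixed $v$ we have $E[R_v;R_v>x]\sim(\alpha/\gamma)\beta_v^\alpha x^{-\gamma}$. So, given $Y_0>x$, the current node is $v$ with limiting probability $\beta_v^\alpha/S$. Given also this node, $Y_0/x$ is asymptotically Pareto with index $\gamma$. The limiting probabilities sum to one, so $\lim\theta(x)$ can be computed node by node.

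If $v$ is outside the out-tree, its only link leads to a larger scale. The limiting probability of no later exceedance is then $1-c$. If $v$ is in the out-tree, root included, its links lead to rank $bY_0+O(1)$, and all later ranks of the tour are at most $bY_0+O(1)$. The limiting probability is then $1-cb^\gamma=1-\rho p^{-\gamma}$.

The out-tree contributes $1/(1-m)$ to $S$. Using (\ref{sc}) and $(\Delta-1)k^\alpha=K(1-p)^\alpha\sigma/c$, we find
\[
S=\frac m{1-m}+\frac1{1-\sigma/c}\Bigl(1+\frac m{1-m}(\Delta-1)k^\alpha\Bigr)
=\frac{cp^\alpha-\rho\sigma U(p)}{(1-m)(c-\sigma)p^\alpha}.
\]
Consequently
\[
\theta=1-c+\frac{c-\rho p^{-\gamma}}{(1-m)S}=\vartheta(p).
\]

If $\Delta=\infty$ and $d<\infty$, we use the same graph with $p=1$. Only the out-tree carries unbounded ranks, so $\theta=1-\rho$.

If $d=\infty$, we link the root of $\mathcal T(z)$ to $\lceil z\rceil$ separate $2$-cycles, whose ranks are $O(1)$. The root carries the fraction $1-\sigma/c$ of $S$ and has no later exceedance. So $\theta=1-c+c(1-\sigma/c)=1-\sigma$.

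\emph{Step 6: the left end and the intermediate values.} We may assume $\Delta<\infty$, since an infinite bound can be replaced by a large finite one with $\sigma<c$. Let $\mathcal G(z)$ be a $2$-cycle, each of whose nodes receives links from the roots of $\Delta-1$ copies of $\mathcal T(z)$. All out-degrees equal one. The two nodes of the cycle have the same rank $c(\Delta-1)z/(1-c)+O(1)$, and $c(\Delta-1)/(1-c)>1$. Hence no link from a node of sufficiently high rank lowers the rank, and $\theta(x)=1-c$ for large $x$.

If $\sigma<c$, we take $Z$ as in Step 5 and get $P\{R>x\}\sim C_1x^{-\alpha}$. If $\sigma=c$, we take $P\{Z>z\}\sim z^{-\alpha}(\log z)^{-2}$. Then $EZ^\alpha<\infty$, so $E|\mathcal G|<\infty$. In this case $P\{R>x\}$ is asymptotic to a constant multiple of
\[
\sum_{j\ge0}\Delta^jP\{Z>\lambda^jx\}\sim\frac{x^{-\alpha}}{\log\lambda\,\log x}.
\]
Thus $1-c\in\Theta$ in both cases.

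Finally, let $\sigma<c$. Mix the law of the last network with the law of a network from Step 5, with weights $a$ and $1-a$. Their rank tails are asymptotic to $C_1x^{-\alpha}$ and $C_2x^{-\alpha}$. Both $H(x)$ and $\theta(x)H(x)$ are linear in the law of the network. So the extremal index of the mixture is the mean of the two indices with weights proportional to $aC_1$ and $(1-a)C_2$. It runs through all intermediate values.
\end{proof}

We now locate the maximum of $\Phi$. Put $\mu=c(1-\sigma)/(c-\rho\sigma)$.

\begin{theorem}\label{T5}
Let $d$ and $\Delta$ be finite and $\sigma<c$.
\begin{itemize}
\item[(a)] If $d=1$, or if $\alpha\le2$ and $\alpha\mu\ge1$, then
\begin{equation}\label{prod}
\Theta=\Bigl[1-c,\ \frac{c(1-\rho)(1-\sigma)}{c-\rho\sigma}\Bigr].
\end{equation}
If $\alpha\mu<1$, then $\Theta$ is strictly larger than this interval.
\item[(b)] If $\alpha\ge2$, or if $c\le1-\alpha/4$, then $\Theta=[1-c,\theta_*]$.
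\end{itemize}
\end{theorem}
Since $\mu\to1$ as $\Delta\to\infty$, the theorem determines $\Theta$ for any fixed $c$, $d$, $\alpha$ and all large $\Delta$.

\begin{proof}
We write $y=1-p$.

(a) The right end in (\ref{prod}) is $\vartheta(1)$. For $\phi=\Phi(1)=(c-\rho)/(c-\rho\sigma)$ we have $c(1-\phi)/\rho=\mu$ and $\sigma\phi=1-\mu$. So
\[
g_\phi(p)=\mu(1-p^\alpha)+(1-\mu)Ky^\alpha-y .
\]
By (\ref{g}), $p=1$ is a maximum point of $\Phi$ if and only if this function is nonnegative on $[c/d,1]$. It equals $(\alpha\mu-1)y+o(y)$ as $y\to0$. If $\alpha\mu<1$, then $\vartheta(p)>\vartheta(1)$ for $p$ slightly below one, and these values belong to $\Theta$ by Theorem \ref{T4}.

Let $d=1$. For $c\le p<1$, the inequality $\sigma<c$ and the convexity of $p^\alpha$ give
\[
\mu=\frac{1-\sigma}{1-c^\gamma\sigma}\ge\frac{1-c}{1-c^\alpha}\ge\frac{1-p}{1-p^\alpha}.
\]
Hence $g_\phi\ge0$.

Let $\alpha\le2$ and $\mu\ge1/\alpha$. Since $K\ge1$ and $p^\alpha+y^\alpha\le1$,
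\[
\alpha g_\phi(p)\ge\psi(y):=1-\alpha y+\gamma y^\alpha-(1-y)^\alpha .
\]
For $\alpha=2$, $\psi$ vanishes identically. For $\alpha<2$, $\psi''$ decreases from $+\infty$ to $-\infty$, so $\psi$ is first convex and then concave. As $\psi(0)=\psi'(0)=\psi(1)=0$, we get $\psi\ge0$ on $[0,1]$. In both cases (\ref{prod}) follows from Theorem \ref{T4}(c).

(b) By (a) we may assume $d\ge2$. Let $p$ be a maximum point of $\Phi$. We have to show $p>p_0$. This is clear for $p=1$. Otherwise $p$ is an interior point, and $g_{\Phi_*}$ vanishes at $p$ together with its derivative. Put
\[
B=\sigma\Phi_*,\qquad M=\frac{c(1-\Phi_*)}{\rho},\qquad\xi=\frac{y\Delta}{\Delta-1}.
\]
The two equations are
\begin{equation}\label{foc}
B+Mp^\alpha=p+B\xi^\gamma y,\qquad Mp^\gamma+B\xi^\gamma=1/\alpha .
\end{equation}
Eliminating $M$ gives
\begin{equation}\label{B}
B(1-\xi^\gamma)=p\gamma/\alpha .
\end{equation}
Thus $\xi<1$, that is, $\nu:=p\Delta>1$. It remains to prove $p>\rho^{1/\alpha}$.

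Let $\alpha\ge2$. Then $1-\xi^\gamma\le\gamma(1-\xi)=\gamma(\nu-1)/(\Delta-1)$. By (\ref{B}) and $\Delta\ge2$,
\[
B\ge\frac{\nu}{2\alpha(\nu-1)}.
\]
If $p<c$, then $B\le\sigma<\nu^{-\gamma}$. Maximizing over $\nu$, we would get
\[
\frac12<\alpha(\nu-1)\nu^{-\alpha}\le\Bigl(\frac\gamma{\gamma+1}\Bigr)^{\gamma}\le\frac12,
\]
which is impossible. So $p\ge c>cd^{-\gamma/\alpha}=\rho^{1/\alpha}$.

Let $\alpha<2$ and $c\le1-\alpha/4$. By concavity, $1-\xi^\gamma\le\gamma\xi^{\gamma-1}(1-\xi)$. Since $\xi\ge y$, equation (\ref{B}) gives
\[
B\xi^\gamma\ge\frac{p\xi}{\alpha(1-\xi)}\ge\frac y\alpha .
\]
If $p^\alpha\le\rho$, then $c>\sigma$ and (\ref{foc}) would imply
\[
c=c\Phi_*+M\rho>B+Mp^\alpha\ge1-y+\frac{y^2}\alpha\ge1-\frac\alpha4 .
\]
This contradicts the assumption.
\end{proof}

\section{Application to the Search for Influential Nodes}\label{S5}
Consider the local limit of the directed configuration model in which the out-degree $D\ge1$ of a node is independent of its in-degree and its preference. This limit is a tree. Its incoming part is the limiting form of the Thorny Branching Tree of \cite{CLO,M17}. Suppose that PageRank has tail index $\alpha$; sufficient conditions are given in \cite{JO,VL}.

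On this tree $D_o$ is independent of $R_o$, so $D_*=^dD$. For a uniform out-neighbour $v$ of $o$, the remainder $R_v-cR_o/D_o$ is finite and independent of $(R_o,D_o)$. Hence (\ref{ML}) holds, and Theorem \ref{T3} gives
\begin{equation}\label{tree}
\theta=1-c^\alpha ED^{1-\alpha}.
\end{equation}
This has the form $1-EA^\gamma$, known for autoregressions with a random coefficient $A\in[0,1]$, cf.\ \cite{HRRV}. Here $A=c/D$ with probability $c$, and $A=0$ otherwise. For $D\equiv d$, the value (\ref{tree}) is the denominator in Theorem \ref{T2}, which is thereby identified as an extremal index.

The effect of dependence between followers was left open in \cite{M17}. For the walk, Theorem \ref{T3} gives its direction. For given $\alpha$ and $D_*$, no arrangement of links raises the extremal index above the tree value. If the index exists, it is strictly smaller exactly when (\ref{ML}) fails.

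For a dominating preference with tail index $\beta$, the value $(1-c)^\beta$ is stated in \cite{M17} for a sequence of row sums. When $\beta>1$ it cannot be carried over to the walk, since it is less than $1-c$. On the tree the value for the walk is (\ref{tree}) with $\alpha=\beta$.

By (\ref{hit}), $H(x)ET_x\to1/\theta$. So $1/\theta$ is the factor by which the walk is slower than independent sampling from PageRank. Take $c=0.85$, the index $\alpha=1.1$ observed for the Web \cite{LSV}, and out-degrees at most $8$. Then $\rho\approx0.679$. The factor lies between about $3.12$ and $6.67$, and every value in this range occurs.

Under both degree bounds, (\ref{prod}) describes clusters in which the rank rises by the factor $c\Delta$ per step and then falls by the factor $c/d$ per step. If $\alpha\mu<1$, this shape is not optimal. A larger extremal index is obtained when the falling part receives new rank from side trees. This happens, for instance, for $c=0.85$, $\alpha=2$, $\Delta=2$ and $3\le d<\infty$.

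Two limitations remain. First, the networks constructed for Theorem \ref{T4} consist of finite components, and we make no claim about the range under a connectivity requirement. Second, Theorem \ref{T5} does not determine $\Theta$ when $1<\alpha<2$, $c>1-\alpha/4$, $d\ge2$ and $\alpha\mu<1$ hold together. There Theorem \ref{T4}(c) still gives the exact answer if the explicit function $\Phi$ has a maximum point above $p_0$. Otherwise it only bounds the right end of $\Theta$ from both sides, and the exact value is open.

\end{document}
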